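# How Strong Is the Bin Packing Bound after Branching over Accumulated Resource Consumption?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branching over accumulated resource consumption leaves the pricing problem of a bin packing branch-and-price algorithm intact. We ask what it does to the integrality gap. Let $z$ be the column generation bound of a node for one-dimensional bin packing, and let OPT be the integer optimum of that node. If the items are sorted by weight, then $\mathrm{OPT}\le 15z$ at every node, and no factor below 2 is valid. For an arbitrary item order, $\mathrm{OPT}=O(z\log\log(z+2))$. The proofs are constructive. They give an $O(\log\log(\mathrm{OPT}+2))$-approximation for minimizing machines in fixed-order scheduling with release times and deadlines, and a constant-factor approximation when there are only deadlines. The best published guarantee we know of, even with deadlines only, is $O(\log n)$ for $n$ jobs.

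## 1 Introduction

Exact algorithms for the Bin Packing Problem (BPP) depend on the strength of the Gilmore–Gomory bound [7]. Pessoa, Sadykov and Uchoa [11] compute that bound with a path model that visits the items in a fixed order. They branch with the scheme of Gélinas et al. [6], which splits the interval allowed for the load of a bin just after a given item is packed. A node of their search tree is therefore an instance of the following problem.

- **Node Problem.** Items $1,\dots,n$ have positive integer weights $w_i$ and intervals $[l_i,u_i]\subseteq[0,Q]$ with integer ends. A bin receives its items in index order. Item $i$ raises the load from $S$ to $\max\{l_i,S+w_i\}$, and the new load must not exceed $u_i$. The goal is to pack all items into the minimum number OPT of bins.

We call any feasible instance of this problem a node, whether or not a particular solver would generate it.

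The two ends of the tree are well studied. At the root, the additive gap is $O(\log \mathrm{OPT})$ [8], although it was recently shown to be unbounded [10, 13]. When every interval is a single point, the gap is zero [11, Lemma 1]. We are not aware of any study of the nodes in between, where the standard set covering argument only bounds the ratio by $O(\log n)$.

There are reasons to expect a large gap there. Under Ryan and Foster branching [14], a node with bound 3 can need arbitrarily many bins (Section 3.2). Also, the Node Problem is machine minimization with time windows and a fixed processing order. Without the fixed order, the time-indexed relaxation of that problem has gap $\Omega(\log n/\log\log n)$ [2].

We show that the gap stays small. With $z$ denoting the bound of the node, we prove the following.

- If the weights are monotone in the item order, then $\mathrm{OPT}\le 15z$ (Theorem 1). This covers the order used in the BPP experiments of [11]. The factor cannot be lowered below 2, even at nodes whose bound equals the optimum of the root (Proposition 1).
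- For any item order, $\mathrm{OPT}=O(z)$ if $l_i-w_i$ or $u_i$ is non-decreasing in $i$, with $l_i\ge w_i$ (Theorem 2). This covers nodes reached by left branches only, or by right branches only.
- At every node and for any item order, $\mathrm{OPT}=O(z\log\log(z+2))$ (Theorem 3). We do not know whether a constant factor holds in this generality.

None of these factors depends on $n$, on $Q$ or on the depth of the node.

The closest earlier work is by Berger, Rouhani and Schröder [1], who study fixed-order scheduling with deadlines. This is the Node Problem without lower bounds. They show that First Fit is a 2-approximation for some special orders, and they give an $O(\log n)$-approximation for arbitrary orders. Our results give a constant factor for their problem and a doubly logarithmic factor when release times are added.

We borrow several standard tools: Dilworth's theorem [4], the slot rounding of Shmoys and Tardos [15], and equal-mass grouping in the spirit of [5]. Treating items with little freedom separately is also common in machine minimization.

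Section 2 reviews the relaxation and collects the tools. Section 3 treats sorted items, and Section 4 treats arbitrary orders. Section 5 derives the approximation algorithms, and Section 6 discusses what remains open.

## 2 Reviewing the Node Relaxation

### 2.1 Paths and Segments

Replacing $l_i$ by $\max\{l_i,w_i\}$ changes nothing, so we assume $w_i\le l_i\le u_i$. For a set $p$ of items, let $S^p_0=0$ and

$$S^p_i=\begin{cases}\max\{l_i,\,S^p_{i-1}+w_i\}, & i\in p,\\ S^p_{i-1}, & i\notin p.\end{cases}$$

The set $p$ is a *path* if $S^p_i\le u_i$ for all $i\in p$. With $P$ the set of paths, the master LP of the node is

$$\min\Big\{\sum_{p\in P}\lambda_p \;:\; \sum_{p\ni i}\lambda_p=1\ \ (i=1,\dots,n),\ \ \lambda\ge0\Big\}.\tag{1}$$

We refer to loads as *heights*. The *window* of item $i$ is $W_i=[l_i-w_i,u_i)$. A *segment* for $i$ is an interval $[s,s+w_i)\subseteq W_i$, where $s$ may be any real number.

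By induction on the items, a set is a path exactly when its items can be given segments so that, in index order, each ends no higher than the next one starts. This has two consequences. Subsets of paths are paths. Moreover, reversing the item order and reflecting the windows by $t\mapsto Q-t$ gives a node with the same paths, which we call the *mirror node*.

**Definition 1.** A *descent* is a real sequence $t_1\ge t_2\ge\dots\ge t_n$. It *hits* a segment for item $i$ if that segment contains $t_i$.

The next lemma is a min–max form of the flow argument in [11, Lemma 1], which goes back to Dantzig and Fulkerson [3].

**Lemma 1.** Suppose each item of a set $J$ is given a segment, and no descent hits more than $N$ of these segments. Then $J$ can be packed into at most $N$ bins.

*Proof.* Let the segments be $[s_i,e_i)$. Write $i\prec j$ if $i<j$ and $e_i\le s_j$. This is a partial order whose chains are paths.

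Let $i_1<\dots<i_q$ be an antichain. Then $s_{i_b}<e_{i_a}$ whenever $a\le b$. The heights $t_{i_a}=\max_{b\ge a}s_{i_b}$ are non-increasing, and $t_{i_a}\in[s_{i_a},e_{i_a})$. They extend to a descent, so $q\le N$. Dilworth's theorem states that a finite partial order can be partitioned into as many chains as its largest antichain has elements, which proves the lemma. ∎

### 2.2 Fractional Solutions

From now on, $\lambda$ is any feasible solution of (1), and $z\ge1$ is its value.

A *placement* of item $i$ is a pair $\sigma=(p,i)$ with $i\in p$ and $\lambda_p>0$. It has *mass* $\lambda_p$, and we identify it with its segment $[s_\sigma,e_\sigma)$, where $e_\sigma=S_i^p$. The placements of each item have total mass 1. We freely split a placement into copies whose masses add up to the original mass.

For example, take weights $7,8,9$ and $Q=17$ at the root, and give value $1/2$ to each pair of items. Item 2 then has the placements $[7,15)$ and $[0,8)$, each of mass $1/2$.

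The loads after item $i$ are described by

$$F_i(t)=\sum_{p:\,S_i^p\le t}\lambda_p,\qquad H_i(\rho)=\min\{t:F_i(t)\ge\rho\}\quad(0<\rho\le z).$$

Thus $H_i$ is the non-decreasing rearrangement of those loads. As $i$ grows, $F_i(t)$ does not increase and $H_i(\rho)$ does not decrease.

**Lemma 2.** A descent hits placements of total mass at most $z$. For $a<b$, the hit placements of items $i$ with $a\le F_i(t_i)<b$ have total mass at most $b-a+1$.

*Proof.* Let $f_i\le1$ be the hit mass of item $i$, and put $t_0=t_1$. If $(p,i)$ is hit, then $S^p_{i-1}\le t_i<S^p_i$. Hence

$$F_{i-1}(t_{i-1})\ \ge\ F_{i-1}(t_i)\ \ge\ F_i(t_i)+f_i .$$

Summing over all $i$ gives the first claim. For the second, let $i'$ and $i''$ be the first and last items with $a\le F_i(t_i)<b$. Sum over $i'<i\le i''$, and add $f_{i'}\le1$. ∎

### 2.3 Two Rounding Tools

**Definition 2.** Item $i$ is *$\theta$-concentrated* if it has placements of total mass at least $\theta$ whose ends $e_\sigma$ lie in one closed interval of length $w_i$.

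**Lemma 3.** The $\theta$-concentrated items can be packed into at most $2z/\theta$ bins.

*Proof.* Let $[a,a+w_i]$ be the interval for item $i$, and let $v$ be a mass-weighted median of the ends lying in it. Give $i$ the segment $[v-w_i,v)$.

Take $t$ in this segment. If $t<a$, then $t$ lies in every placement of $i$ with end in $[a,v]$. If $t\ge a$, it lies in every placement of $i$ with end in $[v,a+w_i]$. So a descent that hits the segment also hits placements of $i$ of mass at least $\theta/2$. Now apply Lemmas 2 and 1. ∎

**Lemma 4.** Suppose each item of a set $J$ owns pieces of total mass at least $\mu>0$, and all pieces are partitioned into *slots* of mass at most $\mu$. Then each item of $J$ can choose one of its pieces so that no slot is chosen twice.

*Proof.* The pieces of any $q$ items meet at least $q$ slots. Apply Hall's theorem. ∎

## 3 Nodes with Sorted Items

### 3.1 A Constant Upper Bound

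After each item, we sort the fractional bins by load and group them into lanes of mass $1/5$. The average load of a lane only rises. We show that an item that is not concentrated raises these averages, inside its own interval, by at least its weight in total. Two real bins can then follow each lane.

**Theorem 1.** If $w_1\ge\dots\ge w_n$ or $w_1\le\dots\le w_n$, then $\mathrm{OPT}\le15z$.

*Proof.* By passing to the mirror node, we may assume non-increasing weights. Lemma 3 packs the $\frac25$-concentrated items into at most $5z$ bins. We pack the others into at most $10z$ bins.

For $k=1,\dots,\lfloor5z\rfloor$, let *lane* $k$ be $L_k=(\frac{k-1}5,\frac k5]$, and define

$$h_k(i)=5\int_{L_k}H_i(\rho)\,d\rho .$$

This is non-decreasing in $i$.

*Fractional assignment to lanes.* Fix an item $i$ that is not $\frac25$-concentrated, and let $\varphi(t)=\min\{\max\{t,l_i\},u_i\}$. Every path satisfies

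$$0\le\varphi(S_i^p)-\varphi(S_{i-1}^p)\le w_i .$$

The placements of $i$ with end above $l_i+w_i$ have mass more than $3/5$, and for their paths the difference equals $w_i$. Put $g(\rho)=\varphi(H_i(\rho))-\varphi(H_{i-1}(\rho))$. Rearrangement preserves integrals and pointwise inequalities, so

$$0\le g\le w_i,\qquad \int_0^z g\ \ge\ \tfrac35w_i .$$

The function $g$ vanishes outside the interval $A=\{\rho: l_i\le H_i(\rho)\le u_i\}$. Indeed, if $H_i(\rho)<l_i$, both of its terms equal $l_i$. If $H_i(\rho)>u_i$, both equal $u_i$, because $F_i(u_i)=F_{i-1}(u_i)$.

The lanes contained in $A$ cover all of $A$ except a set of measure at most $2/5$. For each such lane let $y_k=5\int_{L_k}g$. Then

$$\sum_{k:\,L_k\subseteq A}y_k\ \ge\ 5\big(\tfrac35-\tfrac25\big)w_i=w_i .$$

For these lanes we also have $h_k(i)\le u_i$ and

$$h_k(i)-y_k=5\int_{L_k}\varphi(H_{i-1}(\rho))\,d\rho\ \ge\ \max\{l_i,\,h_k(i-1)\}.$$

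Therefore the interval $X_{ik}=[h_k(i)-y_k,\,h_k(i))$ lies in both $[l_i,u_i]$ and $[h_k(i-1),h_k(i))$. Regard $X_{ik}$ as a piece owned by $i$, with mass $1/w_i$ per unit of length. Item $i$ then owns mass at least 1.

*Rounding.* Within a lane, the pieces are disjoint and rise with the item index. Cut them, from the bottom up, into consecutive slots of mass 1, where the last slot may be lighter. By Lemma 4, each item $i$ gets its own slot and a point $e_i\in[l_i,u_i]$ in one of its pieces in that slot. Give it the segment $[e_i-w_i,e_i)$.

For each lane, open one bin for the odd slots and one for the even slots. Suppose items $i$ and $j$ share a bin and have slots $q<q'$. Then $i<j$. Slot $q+1$ has mass 1 and lies between $e_i$ and $e_j$. Its pieces belong to items of index at most $j$, which weigh at least $w_j$. Their total length is therefore at least $w_j$, so $e_i\le e_j-w_j$. Hence each of the $2\lfloor5z\rfloor$ bins is a path. ∎

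### 3.2 Lower Bounds

The small additive gap of the root does not survive branching.

**Proposition 1.** For all integers $q,N\ge1$, there is a BPP instance with non-increasing weights and a node of it such that:

- the root bound, the root optimum and the node bound all equal $z=(q+1)N$;
- the node optimum is at least $\frac{2q}{q+1}z$.

*Proof.* Let $a=q^2N+1$ and $Q=2a-1$. The instance starts with $z$ items of weight $a$. They are followed by $qN$ groups, each consisting of $q+1$ items of weight 1.

No two large items fit together, so all three quantities are at least $z$. At the root, the $qz$ unit items fit into the space left in $z$ bins.

At the node, give the items of group $j$ the window $[Q-jq,\,Q-(j-1)q)$. All these windows start at height $a$ or above. A path holds at most $q$ items of a group. It cannot hold items of two groups, since later groups have lower windows. Hence $2qN$ bins are needed.

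On the other hand, give mass $1/q$ to each $q$-element subset of each group. This covers every unit item once, with total mass $z$. Split each of these sets into $z$ equal copies and add a different large item to each copy. The result is a solution of (1) of value $z$. ∎

Ryan and Foster branching behaves very differently, for a familiar reason. Take $n$ unit items with $Q=n$, and impose the decision "different bins" on the edges of a graph. The node bound is then the fractional chromatic number of the graph, and the node optimum is its chromatic number. For the Kneser graph on the $q$-subsets of a $3q$-set, these equal $3$ and $q+2$ [9]. So no function of $z$ bounds OPT under that scheme.

## 4 Nodes with Items in Arbitrary Order

### 4.1 Corridors and Strips

**Definition 3.** A *corridor* $C$ is a family of non-empty bounded intervals $C(i)=[\alpha_i,\beta_i)$, indexed by some of the items, with $\alpha_i$ and $\beta_i$ non-decreasing in $i$. Let $d$ be the power of two with $|C(i)|/8<d\le|C(i)|/4$. The *box* $D_C(i)$ is the interval $[jd,(j+1)d)$, $j\in\mathbb Z$, that contains the midpoint of $C(i)$.

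Every point of the box $D=D_C(i)$ is at distance at least $|C(i)|/4$ from both ends of $C(i)$. Also $C(i)\subseteq D^+$, where $D^+$ is the interval of length $9|D|$ with the same centre as $D$.

A placement of item $i$ may be *sent* to $C$ if $C(i)\subseteq W_i$ and $|C(i)|\ge8w_i$. It then adds its *volume*, which is its mass times $w_i$, to the box $D_C(i)$. The *density* $\kappa_C$ is the maximum, over the boxes $D$ of $C$, of the volume added to $D$ divided by $|D|$.

**Lemma 5.**

(a) For any corridor $C$ and any descent, there are at most 15 distinct boxes $D_C(i)$ with $t_i\in D_C(i)$.

(b) Suppose each item of a set $J$ sends mass at least $1/4$ to corridors. Then $J$ can be packed into at most $15\sum_C(3+8\kappa_C)$ bins.

*Proof.* (a) Let $i<j$ be two such items. Comparing distances to the lower ends, and then to the upper ends, gives

$$0\le t_i-t_j\le\tfrac14\big(3|C(i)|-|C(j)|\big),\qquad 0\le t_i-t_j\le\tfrac14\big(3|C(j)|-|C(i)|\big).$$

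So the two lengths are within a factor 3 of each other, and $t_i-t_j$ is at most half the smaller length. It follows that at most three box lengths occur. For each box length $d$, the corresponding heights differ by less than $4d$, so they lie in at most five boxes.

(b) For each corridor and each of its boxes $D$, sort the placements sent there by non-increasing weight. Cut them into slots of mass $1/4$, and apply Lemma 4 to all slots together.

The item chosen from the first slot of $D$ weighs at most $|D|$. The item chosen from any later slot weighs at most four times the volume of the preceding slot. So the items chosen for $D$ weigh at most $(1+4\kappa_C)|D|$ in total.

Next Fit splits these items into at most $3+8\kappa_C$ sets, each of weight at most $|D|$. Stack each set inside $D$ in index order. A descent hits at most one segment of each set. Part (a) and Lemma 1 finish the proof. ∎

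**Definition 4.** For $m>0$ and $k=0,\dots,\lfloor z/m\rfloor$, the $k$-th *$m$-strip* $T$ is the family of intervals

$$T(i)=\{t: km\le F_i(t)<(k+1)m\}.$$

The heights $H_i(km)$ with $k\ge1$ are the *$m$-boundaries* of item $i$.

For each $i$, the $m$-strips partition the real line at the $m$-boundaries. A union of consecutive strips is a corridor, indexed by the items for which it is non-empty and bounded. We use two facts about strips.

**(S1)** If $(t,t']$ contains no $m$-boundary of $i$, then the placements of $i$ with end in $(t,t']$ have mass less than $m$. Indeed, this mass is at most $F_i(t')-F_i(t)$.

**(S2)** For every $m$-strip $T$ and every bounded interval $X$,

$$\sum_{\sigma=(p,i)}\lambda_p\,|\sigma\cap T(i)\cap X|\ \le\ (m+1)|X| .$$

To see this, apply Lemma 2 to the constant descent at height $t$, and integrate over $t\in X$.

### 4.2 One-Sided Nodes

**Theorem 2.** If $l_i-w_i$ is non-decreasing in $i$, or if $u_i$ is non-decreasing in $i$, then $\mathrm{OPT}=O(z)$.

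*Proof.* The two cases are mirror images, so assume the first. Lemma 3 packs the $\frac1{32}$-concentrated items into at most $64z$ bins.

Let $i$ be any other item, and let $c$ be its highest $\frac18$-boundary not above $u_i$. The placements of $i$ with end in $[l_i,l_i+8w_i]$ have mass less than $1/4$. Those with end above $c$ have mass less than $1/8$, by (S1). Keep the remaining placements, whose mass exceeds $1/2$.

Split each kept placement $\sigma$ among the $\frac18$-strips $T$, in proportion to $|\sigma\cap T(i)|$. Send the share of the $k$-th strip to the corridor

$$C_k(i)=\big[\,l_i-w_i,\ H_i\big(\tfrac{k+1}8\big)\big).$$

For a non-zero share, the upper end lies in $(s_\sigma,c]$. So $C_k(i)\subseteq W_i$ and $|C_k(i)|\ge8w_i$, as required.

The volume of the share is the mass of $\sigma$ times $|\sigma\cap T(i)|$. Moreover, $\sigma\cap T(i)\subseteq C_k(i)\subseteq D^+$, where $D$ is the box that receives it. By (S2), each corridor has density at most $9\cdot\frac98$. There are at most $8z$ corridors, so Lemma 5(b) packs these items into $O(z)$ bins. ∎

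### 4.3 General Nodes

We use nested strips at $O(\log\log(z+2))$ levels and pay $O(z)$ bins per level. Each strip is divided into very few substrips compared with its mass. This lets us afford rounding errors that are polynomial in the number of substrips.

**Levels.** Let $M$ be the smallest power of two larger than $z$. Put $m_0=1/8$ and $m_{r+1}=\min\{M,K'm_r\}$, where $K'$ is the smallest power of two that is at least $\max\{2,m_r^{1/40}\}$. Stop at the first $R$ with $m_R=M$. Then

$$R=O(\log\log(z+2)),\qquad (m_{r+1}/m_r)^{40}=O(m_r).\tag{2}$$

Every $m_{r+1}$-boundary is an $m_r$-boundary, and there are no $m_R$-boundaries.

For $r<R$, the *level-$r$ marks* of item $i$ are its lowest and highest $m_r$-boundaries in $[l_i-w_i,u_i]$, if any exist. Level-0 marks exist by (S1). An item has at most $2R$ marks.

**Kept placements.** Set aside the $\frac1{72R}$-concentrated items. For a placement $\sigma$ of any other item $i$, let $E_\sigma=[s_\sigma-4w_i,\,e_\sigma+4w_i]$. Keep $\sigma$ if $E_\sigma$ contains no mark of $i$ and lies between its level-0 marks.

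The placements for which $E_\sigma$ contains a mark have their ends in at most $18R$ intervals of length $w_i$. Their mass is therefore less than $1/4$. Any other rejected placement ends below the lower level-0 mark or above the upper one. By (S1), each of these two kinds has mass less than $1/8$. So each item that was not set aside keeps mass at least $1/2$.

**Blocks.** For a kept placement $\sigma$ of item $i$, let $r$ be the largest level whose marks enclose $E_\sigma$. Then $E_\sigma$ contains no $m_{r+1}$-boundary. Otherwise, being an interval that contains no mark, it would also lie between the level-$(r+1)$ marks.

Hence $E_\sigma\subseteq B(i)$ for a single $m_{r+1}$-strip $B$. We call $B$ a *block* and say that $\sigma$ is *attached* to it.

For a fixed block $B$, write $m=m_r$, $Z=m_{r+1}$ and $K=Z/m$. The block is a union of at most $K$ consecutive $m$-strips, which we call its *substrips*. Since $Z\ge1/4$, Lemma 2 gives:

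**(B)** A descent hits placements attached to $B$ of total mass at most $5Z$.

The part of $B(i)$ between the level-$r$ marks is a union of consecutive substrips. It lies in $W_i$ and contains $E_\sigma$. So $\sigma$ may be sent to the corresponding corridor, which we denote by $C_\sigma$. At most $K^2$ corridors arise in this way for one block.

**Small placements.** A substrip $T$ is *wide* for item $i$ if $|T(i)|\ge8w_i$, and *narrow* otherwise. A placement $\sigma$ of $i$ attached to $B$ is *small* if $|\sigma\cap T(i)|\ge w_i/4$ for some wide substrip $T$. We send $\sigma$ to such a substrip. This is allowed because $T(i)\subseteq C_\sigma(i)\subseteq W_i$.

**Cells.** Suppose $\sigma$ is attached to $B$ and is not small. Its *scale* is the power of two $d$ with $w_i/4<d\le w_i/2$. Its *anchor* $b$ is the least multiple of $d$ that is at least $s_\sigma+w_i/4$, so $b$ lies in the middle half of $\sigma$. Two properties follow.

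**(N1)** The substrip containing $b$ at item $i$ is narrow. A wide one would contain $[s_\sigma,b]$ or $[b,e_\sigma)$, and $\sigma$ would be small.

**(N2)** Some substrip $T$ meeting $\sigma$ satisfies $w_i/(2K)<|T(i)|<8w_i$. This holds because at most two wide substrips meet $\sigma$, and together they cover less than half of it.

A *cell* of $B$ consists of all its non-small placements with a given scale and anchor. They all contain the anchor, so by (B) a cell has mass at most $5Z$.

**Trimming.** Let $\tau=Z/K^4$. From each cell, remove the mass $\tau$ with the highest ends. From what is left, remove the mass $\tau$ with the lowest starts. If the mass runs out, remove everything. Each removed placement $\sigma$ is sent to $C_\sigma$. The placements that remain are called *regular*.

**Lemma 6.** The corridors that receive placements attached to $B$ satisfy $\sum_C(1+\kappa_C)=O(Z)$, where the densities count only those placements.

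*Proof.* By (S2), the small placements give each substrip density at most $4\cdot9(m+1)=O(m)$. The $K$ substrips thus contribute $O(Z)$.

For the removed placements, fix a corridor $C$ and one of its boxes $D$. Consider a cell, with scale $d$ and anchor $b$, that sends a placement $\sigma$ of an item $i$ to this box. Take a substrip $T$ as in (N2), and charge the cell to the box $D'=D_T(i)$ of $T$. Then

$$D'\subseteq T(i)\subseteq C(i)\subseteq D^+ .$$

Since $2d\le w_i<4d$, property (N2) gives $|D'|/8<d<8K|D'|$. Also, $b$ is within $9w_i<36d$ of the centre of $D'$. So at most 73 cells of each scale are charged to $D'$, and the scales of all cells charged to it add up to $O(K|D'|)$.

By Lemma 5(a), applied to constant descents, the boxes of one substrip cover each height at most 15 times. Those inside $D^+$ therefore have total length at most $135|D|$. Summing over the substrips, the scales of all cells that send placements to $D$ add up to $O(K^2|D|)$.

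A cell of scale $d$ sends volume at most $8\tau d$. So the removed placements give $C$ density $O(K^2\tau)$. Over at most $K^2$ corridors, the contribution is $O(K^2+K^4\tau)$, which is $O(Z)$ by (2). ∎

**Lemma 7.** A descent hits regular placements from at most $N=45K^5$ cells of $B$.

*Proof.* Consider a cell that has regular placements, and let $U$ be the union of their segments. This is an interval containing the anchor $b$.

Every $t\in U$ lies in removed placements of the cell of mass at least $\tau$. If $t\ge b$, these are the ones with the highest ends. If $t<b$, they are the ones with the lowest starts. By (B), each height then lies in at most $5Z/\tau=5K^4$ of the intervals $U$. Greedy colouring of intervals splits the cells into $5K^4$ classes, each with pairwise disjoint intervals $U$.

Fix a class, and take one hit regular placement from each of its cells that has one. Fix a substrip $T$, and let $\sigma_1,\dots,\sigma_q$ be the placements taken whose anchor lies in $T$ at their own item. It suffices to show that $q\le9$.

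These segments are disjoint and are hit by one descent. So their items are distinct, say $i_1<\dots<i_q$, and each segment lies below the previous one. Let $b_1>\dots>b_q$ be their anchors, and write $T(i)=[\alpha_i,\beta_i)$. For every $j$,

$$\alpha_{i_j}\le\alpha_{i_q}\le b_q\le b_1<\beta_{i_1}\le\beta_{i_j}.$$

By (N1), $b_1-b_q<8\min_jw_{i_j}$. The segments $\sigma_2,\dots,\sigma_{q-1}$ are disjoint and lie between $b_q$ and $b_1$. Hence $q-2<8$. ∎

**Lemma 8.** Every item with regular mass at least $1/4$ can choose one of its regular placements so that, for each block $B$, each descent hits $O(Z)$ chosen placements attached to $B$.

*Proof.* In a block $B$, let $g=N^2$. Sort the regular placements of each cell by item index, and split them into $g$ consecutive groups of equal mass. Do the same after sorting by start, and again after sorting by end. Each group has mass at most $5Z/g$.

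The common refinement of these three partitions has at most $g^3$ *parts* per cell. Cut each part into slots of mass $1/4$, where the last slot may be lighter. Apply Lemma 4 to the slots of all blocks together. A part of mass $x$ then contains at most $4x+1$ chosen placements.

A *range* consists of the regular placements of one cell whose item lies in a given index interval and whose segment contains a given height $f$. The second condition means $e_\sigma>f$ if $f$ is at least the anchor, and $s_\sigma\le f$ otherwise. So the parts that meet a range without being contained in it lie in at most three groups. A range of mass $x$ therefore contains at most

$$4x+60Z/g+g^3\tag{3}$$

chosen placements.

Now fix a descent $t$. Call a cell of $B$ *active* if $t$ hits one of its regular placements, and let $Y$ be the set of anchors of active cells. We may assume $Y\ne\emptyset$. By Lemma 7, there are at most $N$ active cells.

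Let $t_i^-$ be the largest element of $Y$ that is at most $t_i$, or $\min Y$ if there is none. Let $t_i^+$ be the smallest element of $Y$ that is at least $t_i$, or $\max Y$ if there is none. Both $t^-$ and $t^+$ are descents. A regular placement attached to $B$ and hit by $t$ contains both $t_i$ and an element of $Y$. It is therefore also hit by $t^-$ or by $t^+$.

Each of these two descents takes at most $N$ values, each on an index interval. The regular placements that it hits in active cells thus form at most $N^2$ disjoint ranges. By (B), their total mass is at most $5Z$. Summing (3), the number of chosen placements attached to $B$ and hit by $t$ is at most

$$2\big(20Z+N^2(60Z/g+g^3)\big)=160Z+2N^8 .$$

Finally, $N^8=O(K^{40})=O(Z)$ by (2). ∎

**Theorem 3.** At every node, and for every item order, $\mathrm{OPT}=O(z\log\log(z+2))$.

*Proof.* By Lemma 3, the items that were set aside need at most $144Rz$ bins. Every other item keeps mass at least $1/2$. So it either sends mass at least $1/4$ to corridors or has regular mass at least $1/4$.

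Items of the first kind are packed using Lemmas 5(b) and 6, treating the corridors of different blocks as distinct. Items of the second kind are packed using Lemmas 8 and 1. In both cases, the number of bins is at most a constant times the sum of $Z$ over all blocks.

One level has at most $z/Z+1$ blocks, and $Z\le M\le2z$. So each level contributes at most $3z$ to that sum. The total is $O(Rz)$, and (2) completes the proof. ∎

## 5 Approximation Algorithms for Fixed-Order Scheduling

Consider jobs with integer processing times $w_i>0$, release times $r_i\ge0$ and deadlines $d_i\ge r_i+w_i$. Each machine must process its jobs in index order and without preemption. Minimizing the number of machines is the Node Problem with $l_i=r_i+w_i$ and $u_i=d_i$.

**Corollary 1.** This problem has a deterministic polynomial-time $O(\log\log(\mathrm{OPT}+2))$-approximation. It has a constant-factor approximation if, in the processing order, the processing times are monotone, or the release times are non-decreasing, or the deadlines are non-decreasing. In particular, the problem of [1], in which all release times are equal, has a constant-factor approximation.

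*Proof.* Given $\lambda$, the constructions in Theorems 1–3 need only sorting, splitting and bipartite matching, so they take polynomial time. It remains to find a solution of (1) of value $O(z^*)$, where $z^*$ is the optimal value. We use the multiplicative weights method (see [12]).

Given non-negative item prices, round them down to multiples of $1/(2n)$ times the largest price. A dynamic program stores the least load for each item index and each total rounded price. Since every single item is a path, this finds in polynomial time a path with at least half the maximum price.

Let $L=\lceil\log_2n\rceil+1$. Give an item price $2^{-c}$ if it has been covered $c<L$ times, and price 0 once it has been covered $L$ times. Repeatedly select a path with the dynamic program, until all prices are zero.

Some path carries at least a $1/z^*$ fraction of the total price. So each selection multiplies the total price by at most $1-1/(4z^*)$. The total starts at $n$, and a positive total exceeds $2^{-L}$. Hence there are $O(z^*L)$ selections.

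Give each selected path mass $1/L$. Remove surplus coverage by splitting paths and deleting items from them. The result is a solution of (1) of value $O(z^*)$. ∎

## 6 Conclusions

Branching over accumulated resource consumption was adopted for the BPP because it preserves the pricing problem. Our results show that it also limits how far the node bound can fall below the node optimum, which Ryan and Foster branching does not. Theorems 1–3 remain true when valid cuts are added to the master LP, since cuts can only raise the bound. These are worst-case guarantees. The constants in Theorems 2 and 3 are large, and we make no claim about running times in practice.

Three questions remain open.

- For sorted items, the worst ratio lies between 2 and 15. What is its exact value?
- For arbitrary orders, can the factor $\log\log(z+2)$ be removed? Our proof pays $O(z)$ bins at each level, and we do not know how to share those bins between levels.
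- What happens in the vector packing model of [11]? Our arguments sort the fractional bins by load, so they apply to a single resource.

## References

[1] A. Berger, A. Rouhani, M. Schröder. Fixed order scheduling with deadlines. arXiv:2412.10760, 2024.

[2] J. Chuzhoy, S. Guha, S. Khanna, J. Naor. Machine minimization for scheduling jobs with interval constraints. *FOCS*, 2004.

[3] G. B. Dantzig, D. R. Fulkerson. Minimizing the number of tankers to meet a fixed schedule. *Naval Research Logistics Quarterly* 1, 1954.

[4] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51, 1950.

[5] W. Fernandez de la Vega, G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1, 1981.

[6] S. Gélinas, M. Desrochers, J. Desrosiers, M. M. Solomon. A new branching strategy for time constrained routing problems with application to backhauling. *Annals of Operations Research* 61, 1995.

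[7] P. C. Gilmore, R. E. Gomory. A linear programming approach to the cutting-stock problem. *Operations Research* 9, 1961.

[8] R. Hoberg, T. Rothvoss. A logarithmic additive integrality gap for bin packing. *SODA*, 2017.

[9] L. Lovász. Kneser's conjecture, chromatic number, and homotopy. *Journal of Combinatorial Theory, Series A* 25, 1978.

[10] OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.

[11] A. Pessoa, R. Sadykov, E. Uchoa. Solving bin packing problems using VRPSolver models. *Operations Research Forum* 2, 2021.

[12] S. A. Plotkin, D. B. Shmoys, É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research* 20, 1995.

[13] A. Ripatti. Slot trees and the additive configuration gap in bin packing. arXiv:2612.24601, 2026.

[14] D. M. Ryan, B. A. Foster. An integer programming approach to scheduling. In *Computer Scheduling of Public Transport*, North-Holland, 1981.

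[15] D. B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62, 1993.
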